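# Single-index quantile regression under dependent censoring with an unspecified copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of conditional quantiles from right-censored data usually rest on independence between the response and the censoring time, or on a model for their copula. We replace both by an exclusion restriction: some continuous covariate moves the response, but leaves the joint law of its conditional rank and the censoring time unchanged. If all covariates are excluded in this sense, a smooth quantile surface within the range of the uncensored data is identified up to its level, and we find sharp bounds for the level. In a single-index model, one excluded covariate suffices for point identification, provided there is a small covariate region in which the quantile is not constant and no censoring occurs below it.

Suppose further that the excluded covariates are independent of the others, and that the quantiles of neighboring levels share the index and are $s\ge2$ times continuously differentiable in level and index. Under positivity and regularity conditions, an explicit estimator then attains the rate $n^{-s/(2s+1)}$ of uncensored univariate regression. For piecewise monotone links, this requires no smoothness of the copula or of its dependence on the other covariates. The rate is minimax, even for the integral of the link. The estimator is asymptotically normal when all covariates are excluded and the underlying densities are bounded and continuous.

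**Keywords and Phrases:** Competing risks, conditional quantiles, dependent censoring, exclusion restriction, minimax rate, sharp identification, transport equation.

## 1 Introduction

Conditional quantiles are natural summaries of a survival time. They are measured on the time scale, they let a covariate act differently on early and late failures, and they avoid the far tail, which is rarely observed. With several covariates, a single-index model keeps the nonparametric part of the problem one-dimensional. Bücher, El Ghouch and Van Keilegom (2014) carried this model over to right-censored data. They assume that the censoring time $C$ is independent of the response $Y$ and the covariates $X$, and that a $\sqrt n$-consistent estimator of the index is available. They show that a weighted local-linear estimator of the link is then asymptotically normal at the univariate rate.

Independence of $C$ and $Y$ is often doubtful, because patients leave a study for reasons related to their health. Without further assumptions it cannot be tested (Tsiatis, 1975), and dropping it leaves only the bounds of Peterson (1976); see Willems et al. (2025) for their use in regression. The usual remedy is to restrict the copula. It may be known (Zheng and Klein, 1995), or parametric along with the margins (Czado and Van Keilegom, 2023; D'Haen et al., 2024, for quantile regression). Hiabu et al. (2025) and Tedesco (2026) use exclusion restrictions to allow nonparametric margins, and take the copula to be Archimedean.

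Less is known when the copula is unspecified. Heckman and Honoré (1989), Lee (2006) and Lee and Lewbel (2013) obtain identification from a separable structure for the latent times. Without separability, Bond and Shaw (2006) bound the covariate effects, Lo and Wilke (2017) study their signs, and Shih et al. (2026) estimate their ratios. In a single-index model such ratios determine the index, but not the link. Khan and Tamer (2009) identify a linear median regression by extrapolating from covariate values at which there is no censoring below the median.

In this paper we recover the quantile function itself, with neither a copula model nor a separable structure. Under an exclusion restriction, the law of the observations satisfies a transport equation whose characteristics are the quantile curves, whatever the copula. The data therefore perform the extrapolation for which Khan and Tamer need linearity. We use this to obtain sharp identification results. Under the smoothness, design and follow-up conditions of Section 4, we also construct an estimator that converges as fast as if the index were known and there were no censoring. The main difficulty is that the law of the observations may be very rough and may depend arbitrarily on the covariates that are not excluded. Moreover, the estimated slope field is less accurate, by a factor of the bandwidth, than the curve we want. Both its bias and its noise have to cancel along the curve.

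Several ingredients have earlier relatives. Derivatives of censored outcomes with respect to covariates were used by Lewbel and Linton (2002), Altonji et al. (2012) and Lee and Lewbel (2013). Integral curves of estimated vector fields were studied by Koltchinskii et al. (2007). Our design weights are in the spirit of Gasser and Müller (1979), and the preliminary index estimator uses the iteration idea of Hristache et al. (2001).

Section 2 introduces the model and the estimator. Identification is treated in Section 3 and the large-sample theory in Section 4. Section 5 discusses the bandwidth and gives the lower bound. The proofs are collected in two appendices.

## 2 Model and estimation

Let $Y\ge0$ have a continuous conditional distribution given $X\in\mathbb R^d$, with $u$th quantile $Q_u(x)$. Then $Y=Q_U(X)$, where the conditional rank $U$ is uniform on $(0,1)$ and independent of $X$. We observe $n$ independent copies of $(X,Z,\Delta)$, where $Z=\min(Y,C)$, $\Delta=\mathbb 1(Y\le C)$ and $0\le C<\infty$. The target is $Q_\tau$ for a fixed $\tau\in(0,1)$.

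Write $X=(W,S)$, where $W$ contains at least the first coordinate and $S$ may be empty. Throughout, we assume that

**(E)** $(U,C)$ is independent of $W$ given $S$.

Thus $W$ affects neither the censoring distribution nor the copula. The dependence of $C$ on $(U,S)$ is unrestricted. If $C$ is independent of $(X,Y)$, then (E) holds with $S$ empty. Condition (E) neither implies nor follows from conditional independence of $Y$ and $C$ given $X$.

The single-index model at level $u$ is
$$Q_u(x)=m_u(x^T\beta_0),\tag{2.1}$$
where $\beta_0=(\beta_W,\beta_S)$ is a unit vector with positive first coordinate. We write $m=m_\tau$. For estimation, (2.1) is imposed for all $u$ near $\tau$. Let $F(\cdot\,|\,v)$ be the inverse of $u\mapsto m_u(v)$, let $f(t|v)=\partial_tF(t|v)$, and let
$$b(t,v)=\partial_vm_u(v)\big|_{u=F(t|v)}=-\partial_vF(t|v)/f(t|v).$$
This is the slope of the quantile curve through $(t,v)$, so that $m'(v)=b\{m(v),v\}$.

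To see why $b$ can be estimated, let $S$ be empty and put $V=X^T\beta_0$. Move the index of one subject while keeping $(U,C)$ fixed. An uncensored observation then moves with velocity $b$, and a censored observation does not move. Hence, in a weak sense,
$$\partial_v\Pr(Z>t\,|\,V=v)=b(t,v)\,\partial_t\Pr(Z\le t,\Delta=1\,|\,V=v).\tag{2.2}$$
We fit a local polynomial for $b$ to the weak form of (2.2). We then follow the fitted slopes from a known covariate value $x_0$ near which there is no early censoring.

Fix an integer $s\ge2$ and a bandwidth $h$. Let $K$ be a symmetric $C^\infty$ density that is positive exactly on $(-1,1)$. Let $r(\zeta)$ be the vector of monomials of degree at most $s-1$ in $\zeta=(\zeta_1,\zeta_2)$, with first entry $1$, and let $e_1$ be the first unit vector. Put
$$k(\zeta)=r(\zeta)K(\zeta_1)K(\zeta_2),\qquad M_0=\int kr^T,\qquad K^*=e_1^TM_0^{-1}k,$$
$$\Phi_{t,v}(z,y)=\frac1{h^2}\int_{-\infty}^zk\Big(\frac{z'-t}h,\frac{y-v}h\Big)dz'.$$
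Finally, let $\omega\ge0$ be a $C^\infty$ weight function with compact support. The procedure is as follows.

**Step 1.** From the first $N=\lfloor n/\log n\rfloor$ observations, compute the pilot value $t_0$ and the index estimator $\hat\beta=(\hat\beta_W,\hat\beta_S)$ of Lemma B.1. Set $\hat v_0=x_0^T\hat\beta$. The remaining steps use the other observations.

**Step 2.** Partition $\mathbb R$ into bins $I_j$ of length $\ell=n^{-1/2}\log n$, and let $N_j$ be the number of $i$ with $W_i^T\hat\beta_W\in I_j$. For a function $\phi(z,\delta,y)$, set
$$\mathbb P_n\phi=\sum_{j:N_j>0}\frac1{N_j}\sum_{i:W_i^T\hat\beta_W\in I_j}\int_{I_j}\omega(w)\,\phi(Z_i,\Delta_i,w+S_i^T\hat\beta_S)\,dw.$$
Define $\mathbb P_n'$ in the same way, with $\omega'$ in place of $\omega$.

**Step 3.** With $\zeta=(z-t,y-v)/h$, set $\hat M(t,v)=\mathbb P_n[\delta h^{-2}k(\zeta)r(\zeta)^T]$. Where this matrix is invertible, set
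$$\hat b(t,v)=-e_1^T\hat M(t,v)^{-1}\big\{\mathbb P_n\partial_y\Phi_{t,v}+\mathbb P_n'\Phi_{t,v}\big\}.$$

**Step 4.** Let $\hat t$ be the zero closest to $t_0$ of
$$\hat D(t)=e_1^TM_0^{-1}\,\mathbb P_n\big[(1-\tau)\Phi_{t,\hat v_0}(\infty,y)-\Phi_{t,\hat v_0}(z,y)\big].$$

**Step 5.** Let $\hat m$ be the maximal solution of $\hat m'(v)=\hat b\{\hat m(v),v\}$ with $\hat m(\hat v_0)=\hat t$. Estimate $Q_\tau(x)$ by $\hat Q_\tau(x)=\hat m(x^T\hat\beta)$.

Any quantity left undefined by these steps is set to zero.

## 3 Identification results

In this section, $X$ has a density that is positive exactly on a bounded, connected, open set $\mathcal O$. A *structure* is a specification $Y=g(X,\xi)$, together with a law of $(X,\xi,C)$, that has the following properties.

- The function $g$ is continuously differentiable on $\mathbb R^{d+1}$, with $\partial_\xi g>0$ and $g(x,\mathbb R)=(0,\infty)$.
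- The variable $\xi$ is independent of $X$ and has a continuous, strictly increasing c.d.f. $F_\xi$.
- Condition (E) holds for $U=F_\xi(\xi)$, and $\Pr(Y=C)=0$.

Two structures are *equivalent* if they give the same law of $(X,Z,\Delta)$. We ask that, in the true structure, the quantile lie within the range of the uncensored data:

**(P)** For every $x\in\mathcal O$, the point $(Q_\tau(x),x)$ belongs to the support of the law of $(Z,X)$ given $\Delta=1$.

Our first result does not use an index. Let $q_*=\inf_{x\in\mathcal O}Q_\tau(x)$, and set
$$\bar\tau=\Pr(U\le\tau\text{ or }C<q_*),\qquad \nu=\Pr\Big\{C<q_*,\ C\le\inf_{x\in\mathcal O}g(x,\xi)\Big\}.$$
Thus $\nu$ is the fraction of subjects who would be censored before $q_*$ whatever their covariates.

**Theorem 3.1.** *Suppose that $S$ is empty and that (P) holds.*

*(i) In every equivalent structure, the function $Q_\tau$ is the conditional quantile function of some level $\tilde\tau\in[\bar\tau-\nu,\bar\tau]$.*

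*(ii) Every $\tilde\tau\in(\bar\tau-\nu,\bar\tau)$ arises in this way.*

*Consequently, $Q_\tau$ is identified at every point of $\mathcal O$ if $\nu=0$, and at no point if $\nu>0$.*

Dependent censoring therefore hides at most one number per quantile surface, namely its level. We have $\nu=0$, for example, when all subjects are followed for an initial period that reaches the $\tau$th quantile at the highest-risk covariate value. Censoring may be heavy below the quantile at other covariate values.

With a single index, one excluded covariate is enough, however small its range. The index structure is needed only at level $\tau$.

**Corollary 3.2.** *Let $S$ be arbitrary. Suppose that (P) holds and that (2.1) holds for $u=\tau$. Suppose also that there is a ball $B\subset\mathcal O$ on which $Q_\tau$ is not constant and for which*
$$\Pr\{X\in B,\ \Delta=0,\ Z\le Q_\tau(X)\}=0.$$
*Then every equivalent structure whose $\tau$th quantile has single-index form has the same index $\beta_0$ and the same function $Q_\tau$ on $\mathcal O$.*

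## 4 Asymptotic results

We return to the setting of Section 2. Let $I$ be a compact interval containing $v_0=x_0^T\beta_0$. Fix $L\ge1$ and $0<\varepsilon<\min(\tau,1-\tau)$, and let $I^+$ be the closed $\varepsilon$-neighborhood of $I$. In the following conditions, $(u,y)$ ranges over $[\tau-\varepsilon,\tau+\varepsilon]\times I^+$.

**(A1)** Model (2.1) holds at these levels, and the first coordinate of $\beta_0$ is at least $1/L$. The map $(u,y)\mapsto m_u(y)$ is $s$ times continuously differentiable. Its derivatives of orders $1,\dots,s$ are bounded by $L$, and $\partial_um_u(y)\ge1/L$.

**(A2)** $\|X\|\le L$, and $W$ is independent of $S$. The variable $W^T\beta_W$ has a density $p$ that is at least $1/L$ within distance $\varepsilon$ of the support of $\omega$.

**(A3)** $\pi(u,y):=\mathbb E[\omega(y-S^T\beta_S)\mathbb 1\{m_u(y)\le C\}\,|\,U=u]\ge1/L$.

**(A4)** The total variation $N_*$ of $y\mapsto\mathbb 1\{m_U(y)\le C\}$ on $I^+$ satisfies $\mathbb E(N_*\,|\,U=u)\le L$.

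**(A5)** $\Pr\{|X^T\beta_0-v_0|\le\varepsilon,\ \Delta=0,\ Z\le m(v_0)+\varepsilon\}=0$. Moreover, $|m'(v_0)|\ge1/L$, and $X$ has a density of at least $1/L$ on the ball of radius $\varepsilon$ around $x_0$.

The independence in (A2) is vacuous when $S$ is empty, and it holds when $W$ is a randomized dose. Condition (A3) is a positivity condition. Condition (A4) holds for every law of $(S,U,C)$ if each $m_u$ has at most $L$ monotone pieces. In that case $C$ may be discrete, or even a function of $(U,S)$. For arbitrary links, (A4) holds with a suitable constant if $C$ has a bounded density given $U$, by the coarea formula. The second sentence of (A5) is used only in Step 1.

**Theorem 4.1.** *Suppose that (E) and (A1)–(A5) hold, that $h\to0$, and that $\liminf nh^5>0$. Let $a_n=h^s+(nh)^{-1/2}$. Then, for $v\in I$ and for $\|x\|\le L$ with $x^T\beta_0\in I$,*
$$\hat m(v)-m(v)=O_P(a_n),\qquad \int_I(\hat m-m)^2=O_P(a_n^2),\qquad \hat Q_\tau(x)-Q_\tau(x)=O_P(a_n).$$
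*These bounds are uniform over all laws that satisfy the conditions with the same $L,\varepsilon,I,\omega$ and $x_0$.*

For the limit distribution we add a continuity condition.

**(A6)** $S$ is empty, $\omega=1$ on $I^+$, and $p$ is continuous on $I^+$. The pair $(U,C)$ has a bounded continuous density $\gamma$ on $[0,1]\times[0,\infty)$.

Write $f(v)=f\{m(v)|v\}$ and $\pi(v)=\pi(\tau,v)$, and let
$$J(v)=\Pr\{U>\tau,C>m(v)\},\qquad f_0(v)=\int_\tau^1\gamma\{u,m(v)\}\,du,$$
$$K_\circ(\zeta_2)=\int K^*(\zeta)\,d\zeta_1,\qquad K_a(\zeta_1)=\int K^*(\zeta_1+a\zeta_2,\zeta_2)\,d\zeta_2 .$$

**Theorem 4.2.** *In addition to the conditions of Theorem 4.1, suppose that (A6) holds and that $nh^{2s+1}=O(1)$. For each $v\in I$ there is a deterministic sequence $B_n(v)=O(h^s)$ such that*
$$\sqrt{nh}\,\{\hat m(v)-m(v)-B_n(v)\}\rightsquigarrow\mathcal N\{0,\sigma^2(v)\},$$
*where*
$$\sigma^2(v)=\frac1{f(v)^2}\left[\frac{J(v)\{1-J(v)\}}{\pi(v)^2p(v)}\int K_\circ^2+\left|\int_{v_0}^v\frac{m'(y)^2f_0(y)}{\pi(y)^2p(y)}\Big(\int K_{m'(y)}^2\Big)dy\right|\right].$$
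*The same holds with $\hat Q_\tau(x)$ in place of $\hat m(v)$ if $\|x\|\le L$ and $x^T\beta_0=v$.*

The first term is local. The second is accumulated along the curve from $v_0$ to $v$. If $s=2$ and there is no censoring below the curve, the variance reduces to the classical $\tau(1-\tau)\int K^2/\{f(v)^2p(v)\}$.

## 5 Bandwidth selection and optimality

The bound in Theorem 4.1 is minimized by $h\asymp n^{-1/(2s+1)}$, which is admissible for every $s\ge2$. It gives the rate $n^{-s/(2s+1)}$, the optimal rate for an $s$ times differentiable univariate regression function with complete data (Stone, 1980). For $s\ge3$, one may also take $nh^{2s+1}\to0$, which makes the bias in Theorem 4.2 negligible. Data-driven bandwidths and finite-sample behavior are not studied here.

The next result shows that the rate is optimal. It also shows a cost of dependent censoring: neither averaging over $v$ nor additional smoothness of the single link $m_\tau$ improves the rate.

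**Theorem 5.1.** *Let $X$ be uniform on $[0,1]^d$, let $\beta_0=(1,0,\dots,0)^T$, let $I=[1/8,7/8]$, and let $x_0=(1/4,\dots,1/4)^T$. There are $L,\varepsilon,\omega$ and $c>0$ such that, for both $\theta=m(1/2)$ and $\theta=\int_Im$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup\ \Pr\big\{|\hat\theta-\theta|\ge cn^{-s/(2s+1)}\big\}>0 .$$
*Here the supremum is over the laws satisfying (E) and (A1)–(A5). The conclusion remains true if the derivatives of $m_\tau$ of all orders are also bounded by suitable fixed constants.*

## A Appendix A: Proofs of the main results

**Proof of Theorem 3.1.** We first derive the transport equation, allowing a general $S$. Let $\rho(x,\cdot)$ be the inverse of $g(x,\cdot)$, with $\rho(x,0)=-\infty$, and let $\mathbf b(t,x)=-\nabla_w\rho(x,t)/\partial_t\rho(x,t)$. Then $\nabla_wg(x,\xi)=\mathbf b\{g(x,\xi),x\}$.

For fixed $(\xi,C)$, put $Z(x)=\min\{g(x,\xi),C\}$ and $\Delta(x)=\mathbb 1\{g(x,\xi)\le C\}$. The function $Z(x)$ is locally Lipschitz in $w$, and
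$$\nabla_wZ(x)=\Delta(x)\,\mathbf b\{Z(x),x\}\quad\text{for almost every }w.\tag{A.1}$$
This includes the set where $g(x,\xi)=C$, because $\nabla_wg$ and $\nabla_wZ$ both vanish almost everywhere on it.

Let $\varphi$ be continuously differentiable with compact support in $(0,\infty)\times\mathcal O$, and put $\Psi(z,x)=\int_0^z\varphi(t,x)\,dt$. The total $w$-gradient of $\Psi\{Z(x),x\}$ integrates to zero over $w$. By (E), the law of $(\xi,C)$ given $X$ does not depend on $w$. Integrating over this law and over the remaining coordinates of $x$ gives
$$\mathbb E\big[\{\nabla_w\Psi(Z,X)+\Delta\,\mathbf b(Z,X)\varphi(Z,X)\}/f_X(X)\big]=0,$$
where $f_X$ is the density of $X$.

Mark the quantities of an equivalent structure by a tilde. Subtracting the two identities shows that $\mathbf b(Z,X)=\tilde{\mathbf b}(Z,X)$ almost surely on $\{\Delta=1\}$. By continuity and (P), the two fields agree on the graph of $q=Q_\tau$. Therefore
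$$\nabla_w\big[\tilde\rho\{x,q(x)\}\big]=\partial_t\tilde\rho\{x,q(x)\}\,(\mathbf b-\tilde{\mathbf b})\{q(x),x\}=0\quad\text{on }\mathcal O.\tag{A.2}$$

Now let $S$ be empty. Since $\mathcal O$ is connected, (A.2) gives $q=\tilde g(\cdot,\tilde e)$ for a constant $\tilde e$. So $q$ is the quantile function of level $\tilde\tau=\tilde F_\xi(\tilde e)$ in the second structure.

To locate $\tilde\tau$, choose $x_*\in\bar{\mathcal O}$ with $q(x_*)=q_*$. The laws of $Z(x)$ in the two structures agree for almost every $x\in\mathcal O$ and are weakly continuous in $x$. Hence they agree at $x_*$. Computing the probability of $Z(x_*)<q_*$ in both structures yields
$$\bar\tau=\tilde\tau+\kappa([0,q_*)),\qquad\text{where }\kappa(E)=\widetilde\Pr(\xi>\tilde e,\ C\in E).$$

A subject with $\xi>\tilde e$ and $C<q_*$ is censored at every $x$. Thus, for all $x$ in some countable dense set $\mathcal D\subset\mathcal O$ and all Borel sets $E\subset[0,q_*)$,
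$$\kappa(E)\le\widetilde\Pr\{C\in E,\Delta(x)=0\}=\Pr\{C\in E,\ \xi>\rho(x,C)\}.$$
On $[0,q_*)$, the measure $\kappa$ therefore has a density with respect to the true law of $C$, and this density is at most
$$\inf_{x\in\mathcal D}\Pr\{\xi>\rho(x,c)\,|\,C=c\}\le\Pr\{\xi\ge\rho^*(c)\,|\,C=c\},\qquad \rho^*(c)=\max_{x\in\bar{\mathcal O}}\rho(x,c).$$
The event $\xi\ge\rho^*(C)$ is the event $C\le\inf_xg(x,\xi)$. Integration gives $\kappa([0,q_*))\le\nu$, which proves (i).

For (ii), let $e=F_\xi^{-1}(\tau)$ and $H=\{C<q_*,\ \xi\ge\rho^*(C)\}$. Then $\Pr(H)=\nu$. Since $\rho^*(c)<e$ for $c<q_*$, the event $H$ contains $\{\xi>e,C<q_*\}$. Define $\xi^-=\xi^+=\xi$ outside $H$. On $H$, use an independent randomization to draw $\xi^-$ uniformly from $(\max\{\rho^*(C),e-1\},e)$ and $\xi^+$ uniformly from $(e,e+1)$.

The subjects in $H$ are almost surely censored both before and after this change. Hence replacing $\xi$ by $\xi^\pm$ preserves $(X,Z,\Delta)$, condition (E) and the absence of ties. Moreover,
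$$\Pr(\xi^-\le e)=\bar\tau,\qquad\Pr(\xi^+\le e)=\bar\tau-\nu .$$
Any mixture of the three laws that gives positive weight to the original one is an equivalent structure. These mixtures attain every level in the open interval. The last assertion follows because quantiles of different levels differ at every $x$. □

**Proof of Corollary 3.2.** Let $\tilde q(x)=\tilde m(x^T\tilde\beta)$ be the $\tau$th quantile in the second structure. In both structures, the events $Y\le q(X)$ and $Z\le q(X)$ coincide almost surely on $\{X\in B\}$. Hence $\tilde q=q$ on $B$. At some point of $B$ their common gradient is nonzero, so $\tilde\beta=\beta_0$ by the normalization.

The set of points of the interval $\{x^T\beta_0:x\in\mathcal O\}$ at which $m=\tilde m$ is nonempty and relatively closed. Let $v=x^T\beta_0$ belong to it. Then $\tilde\rho\{x,q(x)\}=\tilde F_\xi^{-1}(\tau)$. By (A.2), this remains true when the first coordinate of $x$ is moved slightly. Such moves cover a neighborhood of $v$. The set is thus also open, and so it is the whole interval. □

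**Proof of Theorem 4.1.** We begin with conventions that also apply in Appendix B. The symbol $\lesssim$ hides constants that are uniform over the class of laws, and $n$ is large. We write $\|\cdot\|_2$ for the root mean square of a random quantity and $\|\cdot\|_I$ for the $L^2(I)$ norm. The bandwidth conditions give $\ell=o(a_n)$ and $a_n\lesssim h^2$.

By Lemma B.1, $\|\hat\beta-\beta_0\|=o_P(\ell)$. If $L\|\hat\beta-\beta_0\|\le\ell/4$, then each bin receives all observations for which $W_i^T\beta_W$ lies in its middle half. By (A2) and Chernoff's inequality, with probability tending to one, $N_j\gtrsim n\ell$ for all bins that meet the support of $\omega$.

We work on these events and condition on the first subsample and on all $W_i$. By (E) and (A2), the remaining triples $(S_i,U_i,C_i)$ are still i.i.d. with their original law. From now on we write $v_0$ for $\hat v_0$, and we replace $I$ by its $\varepsilon/2$-neighborhood, leaving $I^+$ unchanged. Then $I$ contains $v_0$ and $x^T\hat\beta$. With $c_0=\varepsilon/(4L)$, define the strip
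$$\mathcal S=\{(t,v):v\in I,\ |t-m(v)|\le c_0\}.$$

Put $Y(y)=m_U(y)$ if $|U-\tau|\le\varepsilon$. Put $Y(y)=0$ if $U<\tau-\varepsilon$, and $Y(y)=\infty$ if $U>\tau+\varepsilon$. Let $Z(y)=\min\{Y(y),C\}$ and $\Delta(y)=\mathbb 1\{Y(y)\le C\}$. Every function to which we apply $\mathbb P_n$ is constant in $(z,\delta)$ below $m_{\tau-\varepsilon/2}(y)$, and also above $m_{\tau+\varepsilon/2}(y)$. We may therefore replace $(Z_i,\Delta_i)$ by $(Z_i(V_i),\Delta_i(V_i))$, where $V_i=X_i^T\beta_0$.

The population version of $\mathbb P_n$ is
$$\mathbb P\phi=\mathbb E\int\omega(y-S^T\hat\beta_S)\,\phi\{Z(y),\Delta(y),y\}\,dy,$$
and $\mathbb P'$ is defined with $\omega'$. Let $\pi_n$ be $\pi$ with $\hat\beta_S$ in place of $\beta_S$, so that $\pi_n=\pi+O(\ell)$. Near $\mathcal S$, the uncensored part of $\mathbb P$ has density $f(z|y)\pi_n\{F(z|y),y\}$, which is bounded above and away from zero.

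The derivative of $y\mapsto\omega(y-S^T\hat\beta_S)\Phi_{t,v}\{Z(y),y\}$ integrates to zero. As in (A.1), this gives
$$\mathbb P[\partial_y\Phi_{t,v}+\delta b\,\partial_z\Phi_{t,v}]+\mathbb P'\Phi_{t,v}=0.\tag{A.3}$$
Let $P(z,y)=r(\zeta)^T\theta$ be a polynomial of degree at most $s-1$. Then $\mathbb P_n[\delta P\partial_z\Phi_{t,v}]=\hat M\theta$ and $P(t,v)=e_1^T\theta$. Hence
$$\hat b(t,v)-P(t,v)=e_1^T\hat M(t,v)^{-1}T_P(t,v),\tag{A.4}$$
where
$$T_P(t,v)=-\mathbb P_n[\partial_y\Phi_{t,v}+\delta P\partial_z\Phi_{t,v}]-\mathbb P_n'\Phi_{t,v}.$$
By (A.3), the population version of $T_P$ is $\mathbb P[\delta(b-P)\partial_z\Phi_{t,v}]$. Let $M$ be the population version of $\hat M$. By Lemma B.3, we may assume that $\hat M^{-1}$ is bounded on $\mathcal S$. Set
$$\mathcal E(t,v)=f(t|v)(\hat b-b)(t,v),\qquad\lambda(v)=\sup_{|t-m(v)|\le h}|\partial_t\mathcal E(t,v)|.$$

*The error along the true curve.* Write $\Phi_v=\Phi_{m(v),v}$ and $A(v)=f(v)e_1^TM\{m(v),v\}^{-1}$. Let $T(v)=T_P\{m(v),v\}$ for the constant polynomial $P=m'(v)$, and let $R(v)$ be its population version. By (A.4), Lemma B.3 and the Cauchy–Schwarz inequality,
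$$\|\mathcal E\{m(\cdot),\cdot\}\|_I=O_P(h),\qquad\int_I|\mathcal E\{m(v),v\}-A(v)T(v)|\,dv=O_P(\ell).\tag{A.5}$$

Since $\frac d{dv}\Phi_v=-m'(v)\partial_z\Phi_v-\partial_y\Phi_v$, we have
$$T(v)=\mathbb P_n\Big[\frac d{dv}\Phi_v+(1-\delta)m'(v)\partial_z\Phi_v\Big]-\mathbb P_n'\Phi_v .$$
Integration by parts gives $\int_{v_0}^vAT=\mathbb P_n\psi_v-\mathbb P_n'\chi_v$, where
$$\psi_v=A(v)\Phi_v-A(v_0)\Phi_{v_0}-\int_{v_0}^vA'(a)\Phi_a\,da+(1-\delta)\phi_{1,v},\tag{A.6}$$
$$\phi_{1,v}=\int_{v_0}^vA(a)m'(a)\partial_z\Phi_a\,da,\qquad\chi_v=\int_{v_0}^vA(a)\Phi_a\,da .$$

Put $\Theta_0=F(\hat t|v_0)-\tau$ and $\Lambda(v)=\Theta_0+\int_{v_0}^v\mathcal E\{m(y),y\}\,dy$. Then, uniformly in $v\in I$,
$$\Lambda(v)=\Theta_0+\int_{v_0}^vAR+(\mathbb P_n-\mathbb P)\psi_v-(\mathbb P_n'-\mathbb P')\chi_v+O_P(\ell).\tag{A.7}$$
Lemmas B.4–B.6 show that $\Lambda(v)=O_P(a_n)$ for each $v$, with constants independent of $v$, and that $\|\Lambda\|_I=O_P(a_n)$. Together with (A.5), this yields
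$$\sup_I\Lambda^2\le\Theta_0^2+2\|\Lambda\|_I\|\Lambda'\|_I=O_P(h^3).\tag{A.8}$$

*The error along the estimated curve.* Let $\Theta(v)=F\{\hat m(v)|v\}-\tau$. Consider the largest subinterval of $I$ around $v_0$ on which $\hat m$ exists and $|\hat m-m|\le h$. On it, $|\Theta|\asymp|\hat m-m|$ and $\Theta'(v)=\mathcal E\{\hat m(v),v\}$. Therefore
$$|\Theta(v)-\Lambda(v)|\lesssim\Big|\int_{v_0}^v\lambda\,(|\Lambda|+|\Theta-\Lambda|)\Big|.$$
By Gronwall's inequality, for a constant $c$,
$$\sup|\Theta-\Lambda|\lesssim\|\lambda\|_I\,\|\Lambda\|_I\exp(c\|\lambda\|_I).\tag{A.9}$$

Lemma B.3 gives $\|\lambda\|_I=O_P(1)$, so the right-hand side is $O_P(a_n)$. By (A.8), $\sup|\hat m-m|=o_P(h)$ on the subinterval. Hence, with probability tending to one, the solution never reaches the boundary $|t-m(v)|=h$. Since $\hat b$ is smooth on $\mathcal S$, the solution then exists on all of $I$.

The first two assertions now follow from (A.7) and (A.9). The third follows by taking $v=x^T\hat\beta$, since $m(x^T\hat\beta)-Q_\tau(x)=O(\ell)$. □

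**Proof of Theorem 4.2.** We keep the preceding notation, and allow the evaluation point to differ from $v$ by $O(\ell)$. This covers both assertions. Now $a_n\asymp(nh)^{-1/2}$, and the terms involving $\omega'$ vanish. Lemma B.3 gives $\|\lambda\|_I=o_P(1)$. By (A.9),
$$f(v)\{\hat m(v)-m(v)\}=\Lambda(v)+o_P(a_n).$$

The function $\pi(u,y)=1-\int_0^{m_u(y)}\gamma(u,c)\,dc$ is continuous, and it is uniformly Lipschitz in $y$. Hence $A(y)=\pi(y)^{-1}e_1^TM_0^{-1}+o(1)$ uniformly, and (B.4) below shows that $A'$ is bounded. The integral involving $A'$ in (A.6) is then a bounded function with $z$-derivative $O(1/h)$. By Lemma B.2, it contributes $O_P(\ell)$ to (A.7).

As $S$ is empty, $\mathbb P_n$ and $\mathbb P$ agree on functions of $y$ alone. Lemma B.6 therefore gives
$$\Theta_0=e_1^TM_0^{-1}(\mathbb P_n-\mathbb P)\Phi_{v_0}-D\{m(v_0)\}+o_P(a_n),$$
where $D$ is the population version of $\hat D$. Since $\pi(v_0)=1$, the first term cancels the contribution of $-A(v_0)\Phi_{v_0}$ up to $o_P(a_n)$. Consequently,
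$$\Lambda(v)=f(v)B_n(v)+(\mathbb P_n-\mathbb P)\psi+o_P(a_n),\qquad\psi=A(v)\Phi_v+(1-\delta)\phi_{1,v},$$
where $f(v)B_n(v)=\int_{v_0}^vAR-D\{m(v_0)\}=O(h^s)$. The quantity $B_n$ is uniformly Lipschitz in $(v_0,v)$. Replacing these points by their nonrandom counterparts thus changes it by only $O(\ell)$.

By the bias bound in Lemma B.2, $\mathbb E\,\mathbb P_n\psi-\mathbb P\psi=O(\ell)$. Moreover, $\mathbb P_n\psi$ is a sum of independent terms, each bounded by a multiple of $(nh)^{-1}=o(a_n)$. By Lindeberg's theorem, it remains to compute its variance.

Because $\|\hat\beta-\beta_0\|=o_P(\ell)$, Chernoff's inequality allows us to assume that $N_j/\{n\ell p(y)\}\to1$ uniformly over the relevant bins and $y\in I_j$. Replacing the bin average of $\psi(Z_i,\Delta_i,\cdot)$ by its value at $V_i$ changes it by $O(\ell/h^2)=o(1)$, which is negligible.

For $|y-v|\le h$, the event $|Z-m(v)|\lesssim h$ has conditional probability $O(h)$ given $V=y$. Hence, uniformly in such $y$,
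$$h^2\operatorname{Var}(\psi\,|\,V=y)=\pi(v)^{-2}K_\circ\{(y-v)/h\}^2J(v)\{1-J(v)\}+o(1).$$

For the other values of $y$, only $\phi_{1,v}$ contributes, and $h\operatorname{Var}(\psi|V=y)$ is bounded. Substituting $a=y-h\zeta_2$ in its definition shows that, locally uniformly for $y$ strictly between $v_0$ and $v$,
$$h\,\phi_{1,v}\{m(y)+h\zeta_1,y\}\to\pm\,\pi(y)^{-1}m'(y)K_{m'(y)}(\zeta_1).$$
The censored observations have the continuous conditional subdensity $\int_{F(z|y)}^1\gamma(u,z)\,du$. Thus, for these $y$,
$$h\operatorname{Var}(\psi\,|\,V=y)\to\pi(y)^{-2}m'(y)^2f_0(y)\int K_{m'(y)}^2 .$$
Outside the closed interval between $v_0$ and $v$, the limit is zero. Summing over the bins with weights $\ell^2/N_j$ gives $nh\operatorname{Var}(\mathbb P_n\psi)\to f(v)^2\sigma^2(v)$. □

**Proof of Theorem 5.1.** Let $V$ be the first coordinate of $X$. Under $P_0$, let $Y=V+U$, and let $C$ be uniform on $[\tau+1/3,3]$ and independent of $(X,U)$. Write $G(t)=P_0(C\ge t)$. We perturb the quantiles and the copula together, so that the subdensity of the uncensored observations does not change.

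Take $h=n^{-1/(2s+1)}$. Let $a\ge0$ be smooth with compact support in $(\tau+1/3,\tau+2/3)$ and with $a(\tau+1/2)>0$. For $y\in[0,1]$, set
$$\Pi_t(y)=y+h^sa(t)K\{(y-\tau)/h\},\qquad f_1(t,y)=\partial_t\Pi_t(y)+\partial_y\Pi_t(y).$$
Then $f_1=1+O(h^{s-1})$, and $\Pi_t$ is an increasing bijection of $[0,1]$ for large $n$. Under $P_1$, let $Y$ have conditional c.d.f. $\Pi_t(t-v)$ for $v\le t\le v+1$. Let $(U,C)$ be independent of $X$, with
$$P_1(C\ge t\,|\,U=u)=G(t)\big/f_1\{t,\Pi_t^{-1}(u)\}.$$
The denominator equals $1$ outside the support of $a$, and its $t$-derivative is $O(h^{s-1}+h^{2s-2})=o(1)$. On that support, $G'$ is a negative constant. So the display defines a survival function.

Under both laws, the conditional c.d.f. has uniformly bounded derivatives up to order $s$ for $v<t<v+1$, and the quantile curves have slope $1+o(1)$. There is no censoring before $\tau+1/3$, while $m(1/4)=\tau+1/4$. Also, $C$ exceeds $2$ with conditional probability $G(2)>0$ given $U$. Choose $\omega$ with support in $(0,1)$ and equal to one near $I$. Then (E) and (A1)–(A5) hold for fixed $L$ and $\varepsilon$.

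Under both laws, the uncensored subdensity given $V=v$ is $G(t)\mathbb 1(v<t<v+1)$. For $t\le v+1$, the substitution $u=\Pi_t(y)$ gives
$$P_1(Z\ge t|V=v)-P_0(Z\ge t|V=v)=-G(t)\int_{(t-v)_+}^1\frac{h^sa'(t)K\{(y-\tau)/h\}}{f_1(t,y)}\,dy.$$
Differentiating in $t$ shows that the censored subdensities differ by at most a multiple of
$$h^s\,\mathbb 1(|t-v-\tau|\le h)+h^{s+1}.$$
They differ only where $t$ lies in the support of $a$ and $t-v\le\tau+h$. There the censored subdensity under $P_0$, which is $|G'(t)|\{1-(t-v)_+\}$, is bounded away from zero.

The $\chi^2$-divergence for one observation is therefore $O(h^{2s+1})=O(1/n)$, and it stays bounded for $n$ observations. Hence the larger error probability of any test between the two laws is bounded away from zero (Tsybakov, 2009, Theorem 2.2).

Finally, the link under $P_1$ is $v+\tau+h^s\eta(v)$, where
$$\eta=-a(v+\tau+h^s\eta)K(h^{s-1}\eta).$$
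Thus $\eta(v)\to-a(v+\tau)K(0)$ uniformly. By the implicit function theorem, each derivative of $\eta$ is bounded uniformly in large $n$. Both choices of $\theta$ differ between $P_0$ and $P_1$ by an amount of exact order $h^s$, which proves the theorem. □

## B Appendix B: Auxiliary results for the proofs of Theorems 4.1 and 4.2

We first describe Step 1. Let $B$ be the ball around $x_0$ of radius $r_0$, a sufficiently small constant depending only on $L$ and $\varepsilon$. In particular, we require $8Lr_0\le c_0$. Let $\varphi$ be a smooth density supported in the concentric ball of radius $r_0/2$. Split the first $N$ observations into $2d+1$ blocks of nearly equal size. Let $t_0$ be the sample $\tau$th quantile of those $Z_i$ in the first block for which $X_i\in B$.

Starting from any unit vector $\beta$, use each further block for one update. Tile $\mathbb R^d$ by boxes $E$ with side $N^{-1/2}$ along $\beta$ and sides $N^{-1/(4d)}$ in the orthogonal directions. Let $\bar T_E$ be the proportion of $Z_i>t_0$ among the observations of the block with $X_i\in E$. Replace $\beta$ by the normalization of $\sum_E\bar T_E\int_E\nabla\varphi$. The final vector, signed so that its first coordinate is positive, is $\hat\beta$.

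**Lemma B.1.** *Under (A1) and (A5), with $v_0=x_0^T\beta_0$, we have $\Pr\{|t_0-m(v_0)|\le2Lr_0\}\to1$ and $\|\hat\beta-\beta_0\|=O_P(N^{-1/2})$, uniformly over the class of laws.*

*Proof.* For $x\in B$ and $|t-m(v_0)|\le2Lr_0$, condition (A5) gives $\Pr(Z\le t|X=x)=F(t|x^T\beta_0)$. At the two ends of this range of $t$, the probability is at most $\tau-r_0$ and at least $\tau+r_0$, respectively. Hoeffding's inequality gives the first assertion.

Given such a $t_0$, let $G(v)=1-F(t_0|v)$. Then $G'(v)=f(t_0|v)b(t_0,v)$, and $b(t_0,v)=m'(v_0)+O(r_0)$ on the index range of $B$. Hence
$$\int G(x^T\beta_0)\nabla\varphi(x)\,dx=-\beta_0\int G'(x^T\beta_0)\varphi(x)\,dx$$
is a multiple of $\beta_0$ whose length is bounded away from zero.

Suppose the current $\beta$ has distance $\varrho$ from $\{\pm\beta_0\}$. Each box has volume $|E|\ge N^{-3/4}$. With probability tending to one, every box meeting the support of $\varphi$ therefore contains at least a multiple of $N|E|$ points. Given the covariates, the sum in the update has variance $O(1/N)$. The true index varies by $O(N^{-1/2}+\varrho N^{-1/(4d)})$ within a box, and this bounds the bias of the sum as an estimator of the displayed vector. The new distance is thus $O_P(N^{-1/2}+\varrho N^{-1/(4d)})$. After $2d$ updates it is $O_P(N^{-1/2})$, and (A1) determines the sign. □

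The remaining lemmas are stated under the conditions of Theorem 4.1 and the conventions of its proof. Vectors and matrices are treated entrywise.

**Lemma B.2.** *Let $\phi=\phi_0(z,y)+(1-\delta)\phi_1(z,y)$ be bounded, with $\phi_0$ continuously differentiable in $z$, and let $\phi$ vanish unless $y$ is within $O(h)$ of $I$. Suppose that $\partial_z\phi_0$ and $\phi_1$ vanish outside $\{(m_u(y),y):u\in\mathcal J\}$, where $\mathcal J\subset[\tau-\varepsilon/2,\tau+\varepsilon/2]$ is an interval of length $O(h)$. Then*
$$|\mathbb E\,\mathbb P_n\phi-\mathbb P\phi|\lesssim\ell h\Big\{\|\phi_1\|_\infty+\int\sup_z|\partial_z\phi_0(z,y)|\,dy\Big\},$$
$$\operatorname{Var}(\mathbb P_n\phi)\lesssim\frac1n\,\mathbb E\int\sup_{|y'-y|\le2\ell}\phi\{Z(y'),\Delta(y'),y\}^2\,dy .$$
*The same bounds hold for $\mathbb P_n'$ and $\mathbb P'$.*

*Proof.* In the definition of $\mathbb P_n$, the point $y=w+S_i^T\hat\beta_S$ satisfies $|V_i-y|\le2\ell$. The variance bound follows from independence, the Cauchy–Schwarz inequality on each bin, and $N_j\gtrsim n\ell$.

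The bias is at most a multiple of
$$\mathbb E\int\sup_{|y'-y|\le2\ell}\big|\phi\{Z(y'),\Delta(y'),y\}-\phi\{Z(y),\Delta(y),y\}\big|\,dy.$$
If $Z(y')\ne Z(y)$, both values lie between $Y(y')$ and $Y(y)$. The term $(1-\Delta)\phi_1(Z,y)$ equals $(1-\Delta)\phi_1(C,y)$. It changes only if $\Delta(y')\neq\Delta(y)$, and then $C$ lies between $Y(y')$ and $Y(y)$. So the integrand vanishes unless $U$ is within $O(\ell)$ of $\mathcal J$, an event of probability $O(h)$.

On that event, $\phi_0$ changes by at most a multiple of $\ell\sup_z|\partial_z\phi_0|$. The set of $y$ for which $\Delta(\cdot)$ is not constant on $[y-2\ell,y+2\ell]$ has length at most $4\ell N_*$. Condition (A4) completes the proof. □

**Lemma B.3.** *With probability tending to one, $M^{-1}$ and $\hat M^{-1}$ are bounded on $\mathcal S$ by a fixed constant. Uniformly in $v\in I$,*
$$\|(\hat M-M)\{m(v),v\}\|_2\lesssim\ell/h,\qquad\|T(v)\|_2\lesssim h.$$
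*Moreover, $\|\lambda\|_I=O_P(1)$, and $\|\lambda\|_I=o_P(1)$ under (A6).*

*Proof.* Suppose that $\phi$ in Lemma B.2 vanishes for $|y-v|>h$, that $\partial_z\phi_0$ and $\phi_1$ vanish for $|z-t|>h$, and that $|\phi_0|+h|\partial_z\phi_0|+|\phi_1|\lesssim h^{-2}$. Then
$$\|(\mathbb P_n-\mathbb P)\phi\|_2\lesssim\ell/h+(nh^3)^{-1/2}\lesssim h,\tag{B.1}$$
and likewise for $\mathbb P_n'$. Suppose in addition that $\phi$ vanishes for $|z-t|>h$, and that either $\phi$ vanishes for $\delta=0$ or (A6) holds. Then the integrand in the variance bound is nonzero with probability $O(h)$, so
$$\|(\mathbb P_n-\mathbb P)\phi\|_2\lesssim\ell/h+(nh^2)^{-1/2}\lesssim\ell/h=o(h).\tag{B.2}$$
We also use that, on an interval of length comparable to $h$, a smooth function $H$ satisfies
$$\sup H^2\lesssim h^{-1}\int(H^2+h^2H'^2).\tag{B.3}$$

Bound (B.2) applies to $h^{i+j}\partial_t^i\partial_v^j(\hat M-M)$ for $i\le2$ and $j\le1$. Cover $\mathcal S$ by $O(h^{-2})$ squares of side $h$, and apply (B.3) in both variables. This gives
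$$\sup_{\mathcal S}\big\{|\hat M-M|+h|\partial_t(\hat M-M)|\big\}=O_P(\ell/h^2)=o_P(1).$$
The matrix $M(t,v)$ is the integral of $kr^T(\zeta)$ against the uncensored density at $(t,v)+h\zeta$. Its eigenvalues are therefore bounded above and away from zero, and $h\partial_tM$ is bounded. Under (A6) this density is uniformly continuous. Since $\int\partial_{\zeta_1}(kr^T)=0$, we then have $h\partial_tM=o(1)$. This proves the assertions about the matrices.

On the support of $\partial_z\Phi_v$ we have $|b-m'(v)|\lesssim h$. Hence $|R(v)|\lesssim h$, and (B.1) gives the bound for $T(v)$.

Finally, fix $v$ and let $P$ be the linear Taylor polynomial of $b$ at $(m(v),v)$. Let $\kappa_n$ be the modulus of continuity of $\nabla b$ at distance $3h$. It is uniformly bounded, and it tends to zero for a fixed law. For $|t-m(v)|\le h$ and $j=0,1,2$, the population version of $h^j\partial_t^jT_P(t,v)$ is $O(h\kappa_n)$. Hence $\|h^j\partial_t^jT_P\|_2\lesssim h$ by (B.1). Under (A6), (B.2) improves this to $o(h)$ for $j=1,2$.

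By (B.3), the suprema of $|T_P|$ and $h|\partial_tT_P|$ over $|t-m(v)|\le h$ have root mean square $O(h)$, uniformly in $v$. Under (A6), the second supremum has root mean square $o(h)$. Differentiating (A.4) in $t$, with $P$ fixed, gives
$$\lambda(v)\lesssim\kappa_n+\Big(1+\sup_{\mathcal S}|\partial_t\hat M|\Big)\sup_t|T_P|+\sup_t|\partial_tT_P| .$$
Here $\sup_{\mathcal S}|\partial_t\hat M|$ is $O_P(1/h)$, and it is $o_P(1/h)$ under (A6). Squaring and integrating over $v$ proves both assertions about $\lambda$. □

The pointwise bias of $\hat b$ can be of order $h^{s-1}$. The next lemma shows that integration along the curve gains a factor $h$, without any continuity of $\pi_n$.

**Lemma B.4.** *We have $\sup_I|A|+\int_I|A'|\lesssim1$ and $\sup_{v\in I}|\int_{v_0}^vAR|\lesssim h^s$.*

*Proof.* Use the coordinates $u=\tau+h\eta_1$ and $y=v+h\eta_2$, and put
$$\zeta=\zeta(\eta,v)=\big(\{m_u(y)-m(v)\}/h,\ \eta_2\big).$$
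By (A1), $k(\zeta)$ vanishes unless $\eta$ lies in a fixed bounded rectangle. On that rectangle, $\zeta(\eta,\cdot)$ is uniformly Lipschitz. We have
$$M\{m(v),v\}=\int k(\zeta)r(\zeta)^T\pi_n(\tau+h\eta_1,v+h\eta_2)\,d\eta.\tag{B.4}$$
By (A4), the total variation of $\pi_n(u,\cdot)$ is uniformly bounded. The same is then true of (B.4) as a function of $v$, and hence of the continuously differentiable function $A$. This is the first assertion.

Let $\Gamma(\eta,v)=A(v)k(\zeta)\pi_n(u,y)$. This function is bounded and has uniformly bounded variation in $v$. Moreover,
$$A(v)R(v)=\int\Gamma(\eta,v)\{m_u'(y)-m'(v)\}\,d\eta,\qquad\int\Gamma(\eta,v)\,r(\zeta)^Td\eta=f(v)e_1^T.\tag{B.5}$$

Taylor's formula at $(\tau,v)$ reads
$$m_{\tau+h\eta_1}(v+h\eta_2)=m(v)+\sum_{0<|\alpha|<s}c_\alpha(v)(h\eta)^\alpha+\varrho(\eta,v),\qquad|\varrho|\lesssim h^s,$$
where the $c_\alpha$ have bounded continuous derivatives. Differentiating in $v$ at fixed $\eta$ gives
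$$m_u'(y)-m'(v)=\sum_{0<|\alpha|<s}c_\alpha'(v)(h\eta)^\alpha+\partial_v\varrho(\eta,v).$$

Now $h\eta=(F\{m(v)+h\zeta_1\,|\,v+h\zeta_2\}-\tau,\ h\zeta_2)$, and $F$ has $s$ bounded derivatives. Up to $O(h^s)$, the sum is therefore a polynomial in $\zeta$ of degree at most $s-1$ without constant term. By the second identity in (B.5), it contributes $O(h^s)$ to $A(v)R(v)$.

For the remainder, integration by parts in $v$ gives
$$\Big|\int_{v_0}^v\Gamma\,\partial_v\varrho\Big|\le\sup|\varrho|\,\big\{2\sup|\Gamma|+\mathrm{TV}\,\Gamma(\eta,\cdot)\big\}\lesssim h^s.$$
Integration over $\eta$ finishes the proof. □

**Lemma B.5.** *Uniformly in $v\in I$,*
$$\|(\mathbb P_n-\mathbb P)\psi_v\|_2+\|(\mathbb P_n'-\mathbb P')\chi_v\|_2\lesssim\ell+(nh)^{-1/2}.$$

*Proof.* Lemma B.2 applies with an interval $\mathcal J$ around $\tau$. By Lemma B.4, both $\chi_v$ and the sum of the first three terms in (A.6) have the form $\phi_0=\int\mu(da)\Phi_a$, with a vector measure $\mu$ of bounded total variation. Put $\mu_h(y)=|\mu|([y-h,y+h])$. Then
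$$|\phi_0|\lesssim\mu_h/h,\qquad|\partial_z\phi_0|\lesssim\mu_h/h^2,\qquad\int(\mu_h+\mu_h^2)\lesssim h.$$
These terms thus have bias $O(\ell)$ and variance $O\{(nh)^{-1}\}$.

For the last term in (A.6), with $h_1=(L+1)h$,
$$|\phi_{1,v}(z,y)|\lesssim h^{-1}\{|m'(y)|+h\}\,\mathbb 1\{|z-m(y)|\le h_1\}.$$
Its bias is therefore $O(\ell)$. For the variance, fix $c$ and let $H(t)=\int_{-\infty}^t\mathbb 1(|t'-c|\le h_1)\,dt'$, so that $0\le H\le2h_1$. Integration by parts over $I^+$ gives
$$\int m'^2\,\mathbb 1(|m-c|\le h_1)=\big[m'H(m)\big]-\int m''H(m)\lesssim h.$$
Hence $\int\phi_{1,v}(c,y)^2\,dy\lesssim1/h$ for every $c$. The variance is $O\{(nh)^{-1}\}$, whatever the law of $C$. □

**Lemma B.6.** *Let $\bar\omega(y)=\mathbb E\,\omega(y-S^T\hat\beta_S)$, and let $D$ be the population version of $\hat D$. Then $D\{m(v_0)\}=O(h^s)$ and*
$$\Theta_0=-\{1+o_P(1)\}\,\hat D\{m(v_0)\}/\bar\omega(v_0)=O_P(a_n).$$

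*Proof.* Before conditioning on $W$, the index has, given $(S,U,C)$, a positive density at every $y$ with $\omega(y-S^T\hat\beta_S)>0$. This follows from (A2). By (A5) and Fubini's theorem, $\mathbb P$ therefore gives no mass to censored points in or below the strip near $v_0$. Since $U$ is independent of $S$, it follows that
$$D\{m(v_0)\}=\int K^*(\zeta)\,\bar\omega(v_0+h\zeta_2)\big[F\{m(v_0)+h\zeta_1\,|\,v_0+h\zeta_2\}-\tau\big]d\zeta.$$
This is $O(h^s)$, because $\int K^*r^T=e_1^T$ and both $\bar\omega$ and $F$ have $s$ bounded derivatives. Lemma B.2 then gives $\hat D\{m(v_0)\}=O_P(a_n)$.

For $|t-m(v_0)|\le c_0$, all observations that contribute to $\hat D'(t)$ are uncensored. By the uniform bound in the proof of Lemma B.3,
$$\hat D'(t)=e_1^TM_0^{-1}\hat M(t,v_0)e_1=\bar\omega(v_0)f(t|v_0)+o_P(1)$$
uniformly in such $t$. Also, $\bar\omega(v_0)\gtrsim1$ by (A3).

With probability tending to one, $\hat D$ thus has exactly one zero in this interval, and the zero is within $O_P(a_n)$ of $m(v_0)$. By Lemma B.1 and the choice of $r_0$, it is the zero closest to $t_0$. Integrating $\hat D'$ from $m(v_0)$ to $\hat t$ gives the stated expansion. □
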